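# GLOBAL ANALYSIS OF THE CONTINUOUS LEVENBERG-MARQUARDT METHOD IN THE LIMIT OF VANISHING DAMPING

Claude

*Autonomous unpublished manuscript*

## Summary

For a real analytic system $g(x)=0$ of $n$ equations in $n$ unknowns, the trajectories of $dx/dt=-(J^tJ+\delta D)^{-1}J^tg$ are studied as $\delta\to+0$, beyond the time at which the continuous Newton-Raphson method breaks down. They converge to an explicit broken trajectory, made of Newton arcs and arcs sliding on the singular set, for as long as that trajectory exists. For a generic system and almost every initial point, a bounded broken trajectory either converges after finitely many switches to a local minimizer of $\|g\|$, or approaches a set of codimension four, which is empty if $n\le3$. The limit can depend on the damping matrix $D$. In a quadratic example, the choices of Levenberg and of Marquardt lead from an open set of initial points to different roots for all small $\delta$.

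*Key words and phrases:* Continuous Levenberg-Marquardt method, continuous Newton-Raphson method, singular Jacobian, sliding motion, extraneous singularity, damping matrix.

## 1. Introduction

Damping is the usual remedy for a singular Jacobian matrix in the solution of nonlinear equations [7], [8], and the same device is standard in inverse kinematics [16]. Its global effect was examined by Tanabe [14], who compared the continuous analogues of the Levenberg-Marquardt and Newton-Raphson methods. He noted that the first vector field tends pointwise to the Moore-Penrose field $-J^+g$ as the damping $\delta$ tends to zero, so that the trajectories become locally similar. In his example, however, a whole half-plane of Newton trajectories ends on the singular set in finite time, while the damped trajectories go on. We ask what the damped trajectories converge to after that time, and whether the limit retains any trace of the damping.

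The undamped equation near its singularities has been studied extensively. Branin [2] and Smale [12] continue a trajectory through the singular set by reversing the field, at the price of increasing $\|g\|$. Branin also drew attention to *extraneous singularities*, where $J$ is singular and $g\in\operatorname{Im}J$. Rabier [9] analysed the points at which solutions stop, Riaza and Zufiria [10] studied singular points that can be crossed, and Kratzer [6] studied the convergence of step size controlled Newton iterations to the singular set. Borisevich [1] treats the choice of a branch at a fold for an augmented continuation method without damping. The practical influence of the damping matrix is discussed by Transtrum and Sethna [15]. To our knowledge, the limit of the damped trajectories past the singular set has not been determined before.

We borrow several ideas: sliding motion [4], the desingularization of a reduced flow [13], and the selection of a branch by a small bias in a slow passage through a bifurcation [3]. In our problem the Moore-Penrose field supplies the bias, although it is in general not the velocity of the limit.

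Section 2 describes the vector field of a square analytic system near the singular set. Section 3 defines broken trajectories and proves convergence to them. Section 4 shows that for a generic system and almost every initial point they describe the limit for all time, unless they are unbounded or approach a set of codimension four. The last possibility does not arise for $n\le3$; we have not excluded it for $n\ge4$. Section 5 determines how broken trajectories depend on the damping matrix and treats two examples.

## 2. The vector field near the singular set

Let $g:R^n\to R^n$, $n\ge2$, be real analytic with Jacobian matrix $J$, and let $D(x)$ be a $C^\infty$ field of symmetric positive definite matrices. We consider

$$dx/dt=-(J^tJ+\delta D)^{-1}J^tg=\Phi_\delta(x),\qquad\delta>0. \tag{1}$$

Levenberg's choice is $D=I$. Marquardt's is $D=\operatorname{diag}(J^tJ)$, which is admissible if no column of $J$ vanishes. Put

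$$L=\|g\|^2/2,\qquad S=\{\det J=0\},\qquad E=\{J^tg=0\}.$$

A *Newton arc* is a solution of $dx/dt=-J^{-1}g$ outside $S$; its end points may lie on $S$. Along it,

$$g(x(t))=e^{-(t-t_0)}g(x(t_0)). \tag{2}$$

Near a point where $J$ has corank one, the smallest singular value of $JD^{-1/2}$ is simple. Allowing it a sign, as in [6], we obtain a smooth function $\sigma$ and smooth vectors $K,\nu$ with

$$JK=\sigma\nu,\qquad J^t\nu=\sigma DK,\qquad K^tDK=\|\nu\|^2=1. \tag{3}$$

Locally $S=\{\sigma=0\}$. Put $\mu=\nu^tg$. Splitting $g$ into $\mu\nu$ and $g-\mu\nu$ gives

$$\Phi_\delta=X_\delta-\frac{\sigma\mu}{\sigma^2+\delta}K,\qquad X_\delta=-(J^tJ+DKK^tD+\delta D)^{-1}J^t(g-\mu\nu). \tag{4}$$

The term $DKK^tD$ has no effect, because $K^tDX_\delta=0$, but it shows that $X_\delta$ is smooth in $(x,\delta)$ up to $\delta=0$. The field $X=X_0$ satisfies

$$JX=-g+\mu\nu,\qquad K^tDX=0. \tag{5}$$

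Off $S$ the Newton field is $X-(\mu/\sigma)K$. On $S$ we have $\Phi_\delta\to X$, and $X=-J^+g$ there if $D=I$.

Writing $\partial_v$ for the derivative along $v$, we define

$$\kappa=\partial_K\sigma,\quad\kappa'=\partial_K\kappa,\quad\kappa''=\partial_K\kappa',\quad\beta=\partial_X\sigma,\quad Z=\kappa X-\beta K.$$

Then $\partial_Z\sigma=0$. Reversing $K$ changes the signs of $\sigma,\beta,\kappa'$ and preserves $\mu,\kappa,Z$. Reversing $\nu$ changes the signs of all six.

**LEMMA 2.1.** *Let $H(v,w)=\nu^tg''(v,w)$. At a point of corank one,*

$$d\sigma=H(K,\cdot),\qquad d\mu=H(X,\cdot). \tag{6}$$

*In particular $\kappa=H(K,K)$, $\beta=H(K,X)=\partial_K\mu$ and $\partial_Z\mu=\kappa H(X,X)-\beta^2$. If moreover $\kappa=\beta=0$, $\mu>0$ and $d\sigma\ne0$, then $Z$ vanishes at the point and the linearization of $Z|_S$ has positive trace.*

PROOF. Differentiating $\nu^tJw=\sigma K^tDw$ at a point of $S$ gives

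$$(\partial_v\nu)^tJw+H(v,w)=(\partial_v\sigma)K^tDw. \tag{7}$$

On $S$ we have $\partial_v\mu=(\partial_v\nu)^tg$, and $(\partial_v\nu)^t\nu=0$. Hence the choices $w=K$ and $w=X$ give (6).

If $\kappa=\beta=0$, then $K$ and $X$ are tangent to $S$, and the linearization of $Z$ is $v\mapsto(\partial_v\kappa)X-(\partial_v\beta)K$. Its trace is $\partial_X\kappa-\partial_K\beta=\partial_w\sigma$, where $w=[X,K]$. By (3), (5) and $\partial_K\mu=\beta$,

$$Jw=\partial_X(\sigma\nu)-\partial_K(-g+\mu\nu)=-\mu\,\partial_K\nu .$$

Equation (7) with $v=K$ gives $d\sigma=-(\partial_K\nu)^tJ$. Thus $\partial_K\nu\ne0$, and the trace equals $\mu\|\partial_K\nu\|^2$. ∎

A point of corank one with $\kappa\ne0$ is a *fold*. Near a fold, $g$ has Whitney's normal form $(u,z)\mapsto(u,z^2)$ in suitable analytic coordinates (the Morse lemma with parameters; cf. [5]). Along a Newton arc,

$$d(\sigma^2/2)/dt=\sigma\beta-\kappa\mu . \tag{8}$$

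We therefore call a fold *attracting* if $\kappa\mu>0$ and *repelling* if $\kappa\mu<0$. Let $A$ be the hypersurface of attracting folds.

On the folds we define the *sliding field*

$$Y=Z/\kappa=X-(\beta/\kappa)K .$$

It is the unique vector tangent to $S$ with $JY=-JJ^+g$. Thus it is the Gauss-Newton field of the overdetermined system $g|_S=0$, that is, the negative gradient of $L|_S$ in the metric $\|Jv\|^2$. A *sliding arc* is a solution of $dx/dt=Y$ in $A$.

A point of corank one is an *exit point* if $\beta\ne0$ and, for a suitable sign of $\nu$, one of the following holds:

$$\mu=0,\quad\kappa>0,\quad\partial_Z\mu<0\qquad\text{(extraneous exit)}, \tag{9}$$

$$\kappa=0,\quad\mu>0,\quad\partial_Z\kappa=-\beta\kappa'<0\qquad\text{(cusp exit)}. \tag{10}$$

The exit points form an $(n-2)$-dimensional manifold $C\subset S$, transversal in $S$ to $Z$.

**LEMMA 2.2.** *From an exit point $p$ there issues exactly one Newton arc into the side $\beta(p)\sigma>0$, to which $X(p)$ points. At an extraneous exit exactly one more issues into the opposite side. At a cusp exit there is no other.*

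PROOF. Assume (9). Near $g(p)$ the image of $S$ is a hypersurface $\{h=0\}$ with $\nabla h(g(p))=\nu$. Each closed side of $S$ is mapped homeomorphically onto one and the same side of this hypersurface. That side is $\{h\ge0\}$, because $H(K,K)>0$.

At $p$ we have $g=-JY$. Differentiating $h\circ g=0$ twice along $S$ gives

$$h''(g,g)=-H(Y,Y)=-\partial_Z\mu/\kappa>0 .$$

Since $\nu^tg(p)=0$, it follows that $h(e^{-s}g(p))>0$ for small $s>0$. The segment (2) therefore has exactly one lift to each side.

Assume (10), and choose $K$ so that $\beta>0$ and hence $\kappa'>0$. The Newton field is $W/\sigma$, where $W=\sigma X-\mu K$ is smooth and $W(p)\ne0$. A Newton arc issuing from $p$ must lie on the $W$-orbit of $p$. At $p$ we have $\partial_W\sigma=0$ and $\partial_W^2\sigma=\mu^2\kappa'>0$, so $\sigma>0$ on both halves of this orbit near $p$. The forward half, with $dt=\sigma\,ds$, is the only such arc. ∎

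Finally, let $B$ consist of the points of corank at least two and the points of corank one at which

$$\kappa=\kappa'=\kappa''=0\qquad\text{or}\qquad\kappa=\beta=\mu\kappa'=0 . \tag{11}$$

The set $B$ is closed and contains no fold and no exit point.

## 3. Limit of the Levenberg-Marquardt trajectories

A *broken trajectory* is a continuous curve on an interval $[0,M)$ which starts outside $S$ and consists alternately of Newton arcs and sliding arcs, finitely many on each compact interval. It switches according to two rules.

* When a Newton arc reaches $A$, the curve begins to slide.
* When a sliding arc reaches an exit point $p$, the curve leaves along the Newton arc on the side to which $X(p)$ points.

No other switches are allowed. By Lemma 2.2, each $x^0\notin S$ determines a unique maximal broken trajectory $x(t,x^0)$, $0\le t<M$. Along it,

$$dg/dt=-JJ^+g,\qquad dL/dt=-\|JJ^+g\|^2. \tag{12}$$

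We write $x_\delta(t,x^0)$ for the solution of (1) starting at $x^0$.

**THEOREM 3.1.** *Let $x^0\notin S$ and $T<M$. If $\delta_j\to+0$ and $x_j^0\to x^0$, then $x_{\delta_j}(t,x_j^0)\to x(t,x^0)$ uniformly on $[0,T]$.*

The proof rests on a compactness lemma.

**LEMMA 3.2.** *Every point $p\notin B$ is isolated in its fibre $g^{-1}(g(p))$. If a compact set $U$ meets every fibre in a finite set, then the solution arcs of* (1) *lying in $U$ are equicontinuous, uniformly in $\delta$.*

PROOF. The first assertion is clear off $S$. Near a point $p$ of corank one, $n-1$ components of $g$ confine the fibre to a regular analytic curve. If $p$ is not isolated in its fibre, $g$ is constant on this curve. The curve then lies in $S$ and is an orbit of $K$, so $\kappa=\kappa'=\kappa''=0$ at $p$.

The eigenvalues of $J(J^tJ+\delta D)^{-1}J^t$ lie in $[0,1]$, so $\|dg/dt\|\le\|g\|$ along (1). If equicontinuity failed, there would be arcs in $U$ of diameter at least some $\varepsilon>0$, traversed in times tending to zero. A Hausdorff limit of these arcs would be a connected subset of a fibre with diameter at least $\varepsilon$, which is impossible. ∎

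Near a point $p$ of corank one we shall use coordinates $(u,z)\in R^{n-1}\times R$, centred at $p$, in which $K=\partial/\partial z$. By (4), every uniform limit $\xi$ of solutions of (1) as $\delta\to0$ satisfies

$$\frac{d}{dt}u(\xi(t))=(\partial_Xu)(\xi(t)). \tag{13}$$

So does every broken trajectory, since both of its fields equal $X$ modulo $K$. If $\xi(t_0)=p$ and $\kappa(p)=0$, then (13) yields

$$\sigma(\xi(t))=\sigma(0,z(t))+\beta(p)(t-t_0)+o(t-t_0). \tag{14}$$

PROOF OF THEOREM 3.1. Write $x(t)=x(t,x^0)$, and take a compact neighbourhood $U$ of $x([0,T])$ disjoint from $B$. Let $x_j$ be the $j$-th solution, stopped when it first meets $\partial U$. By Lemma 3.2 it suffices to show that $\xi=x$ whenever a subsequence of $x_j$ converges uniformly to $\xi$.

Let $t_0$ be the largest time such that $\xi=x$ on $[0,t_0]$. Suppose $t_0<T$, and put $p=x(t_0)$. For small $\varepsilon$ and large $j$, no $x_j$ is stopped before $t_0+\varepsilon$. Up to that time $\xi$ solves the Newton equation wherever it is off $S$. Hence $p\in S$, and so $p\in A\cup C$.

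Suppose $p\in A$. By (8), $\sigma^2(\xi)$ decreases whenever it is positive and $\xi$ is near $p$. Thus $\xi$ stays in $S$ for a while. Since $u$ is a coordinate system on $S$ and $\partial_Xu=\partial_Yu$, equation (13) says that $\xi$ is a sliding arc. This contradicts the choice of $t_0$.

Suppose $p\in C$. Choose the signs so that (9) or (10) holds and $\beta(p)>0$. Along $x_j$,

$$\frac{d\sigma}{dt}=\partial_{X_{\delta_j}}\sigma-\frac{\kappa\mu\,\sigma}{\sigma^2+\delta_j}. \tag{15}$$

For small $\varepsilon$ and large $j$, the first term is at least some $c>0$ on $[t_0-\varepsilon,t_0+\varepsilon]$.

On $[t_0-\varepsilon,t_0-\varepsilon/2]$ the limit lies in $A$, so $\kappa\mu>0$ along $x_j$. On this interval, therefore, $d\sigma/dt\ge c$ whenever $\sigma\le0$. Since $\sigma(x_j(t_0-\varepsilon))\to0$, the function $\sigma(x_j)$ is positive by the time $t_0-\varepsilon/2$. It cannot return to zero before $t_0+\varepsilon$, because its derivative at a zero is at least $c$. Thus, for large $j$,

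$$\sigma(x_j(t))>0\qquad\text{for }t_0\le t\le t_0+\varepsilon . \tag{16}$$

We claim that $\xi(t)\notin S$ for small $t-t_0>0$. At a cusp exit this follows from (14), because $\kappa'>0$ gives $\sigma(0,z)\ge0$.

At an extraneous exit, suppose $\xi(t_1)\in S$ with $t_1-t_0>0$ small. Using $u$ as coordinates on $S$, we obtain from (13)

$$\mu(\xi(t_1))=\partial_Y\mu(p)\,(t_1-t_0)+o(t_1-t_0)<0 .$$

Hence there is $t_2\in(t_0,t_1)$ such that $\kappa\mu<0$ along $x_j$ on $[t_2,t_1]$ for large $j$. By (15) and (16), $\sigma(x_j(t_1))\ge c(t_1-t_2)$. This contradicts $\xi(t_1)\in S$ and proves the claim.

By the claim and (16), $\xi$ leaves $p$ along a Newton arc in $\sigma>0$. Lemma 2.2 shows that it coincides with $x$ beyond $t_0$, again a contradiction. ∎

**COROLLARY 3.3.** *Suppose that $M=\infty$ and that $x(t,x^0)$ converges to a nondegenerate local minimizer $x^*$ of $L$. Then the convergence in Theorem* 3.1 *is uniform on $[0,\infty)$. Moreover, there are $\delta_0>0$ and a neighbourhood of $x^0$ from which every solution of* (1) *with $\delta<\delta_0$ converges to $x^*$.*

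PROOF. For small $\varepsilon$, the component $U$ of $\{L<L(x^*)+\varepsilon\}$ containing $x^*$ has small diameter, and $\bar U\cap E=\{x^*\}$. Since $L$ decreases strictly along (1) outside $E$, a solution entering $U$ remains there and converges to $x^*$, as in [14, Lemma 3.3]. Now apply Theorem 3.1 with a time $T$ such that $x(T,x^0)\in U$. ∎

Equation (12) takes the place of the first integral (2). It remains valid at degenerate singularities, provided the fibres are discrete.

**THEOREM 3.4.** *Suppose that the fibres of $g$ are discrete. Every uniformly bounded sequence of solutions of* (1) *on $[0,T]$ with $\delta_j\to+0$ has a uniformly convergent subsequence. Along its limit $\xi$, the function $g$ is Lipschitz in $t$, and* (12) *holds almost everywhere.*

PROOF. Lemma 3.2 and its proof give the subsequence $x_j$ and the Lipschitz property. Put $y_j=g(x_j)$ and $y=g(\xi)$. From (1),

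$$J^t(\dot y_j+y_j)=-\delta_jD\dot x_j,\qquad\delta_j\dot x_j^tD\dot x_j\le\|y_j\|^2 .$$

Hence $\delta_jD\dot x_j\to0$ uniformly. Passing to the weak limit gives $J^t(\dot y+y)=0$ almost everywhere. It remains to show that $\dot y\in\operatorname{Im}J$ almost everywhere.

Since the fibres are discrete, the restriction of $g$ to a connected analytic submanifold is an immersion outside a proper analytic subset. Such a subset is covered by countably many analytic submanifolds of lower dimension. By induction, $R^n$ is a countable union of submanifolds $\Sigma$ on which $g$ is an immersion.

For each $\Sigma$, all but countably many of the times with $\xi(t)\in\Sigma$ are limits of other such times. At these times $\dot y(t)\in J(T\Sigma)$ whenever the derivative exists. ∎

## 4. Global behavior for generic systems

We say that a set has *dimension at most $k$* if it is covered by countably many smooth images of manifolds of dimension at most $k$. For $k<0$ this means that it is empty.

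Let $S'$ consist of the points of corank at least two and those of corank one with $\kappa\mu=0$. Let $S''\subset S'$ consist of the points of corank at least two and those of corank one with $\kappa\mu=\beta\,\partial_Z(\kappa\mu)=0$. Then $B\subset S''$.

For $p\in C$ put $P(p)=J(T_pS)+Rg(p)$. At an extraneous exit, $J$ is injective on $T_pS$ and $JZ=-\kappa g$. At a cusp exit, $Z$ spans $\ker J$ and $g\notin\operatorname{Im}J$. Since $T_pS=T_pC\oplus RZ$, in both cases $J$ is injective on $T_pC$ and

$$P(p)=J(T_pC)\oplus Rg(p) \tag{17}$$

is a hyperplane.

With $D$ fixed, we call $g$ *generic* if it satisfies the following conditions.

* **(G1)** $d\sigma\ne0$ at every point of corank one, and $S'$, $S''$, $B$ have dimensions at most $n-2$, $n-3$, $n-4$ respectively.
* **(G2)** $E\cap S'=\emptyset$, and all critical points of $L$ are nondegenerate.
* **(G3)** The following set $C_0\subset C$ has dimension at most $n-3$. A point $p\in C$ belongs to $C_0$ if there is $q\ne p$ such that $g(q)$ is a positive multiple of $g(p)$, and either $q\in S'$, or $q\in A$ and $\nu(q)\in P(p)$.

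**THEOREM 4.1.** *Let $g$ be generic. For almost every $x^0$, the maximal broken trajectory $x(t,x^0)$, $0\le t<M$, has one of the following properties.*

(i) *$M=\infty$, and the trajectory has finitely many arcs and converges to a nondegenerate local minimizer of $L$, which is a nonsingular root or a point of $A$. In this case Corollary* 3.3 *applies.*

(ii) *$M<\infty$ and $\operatorname{dist}(x(t,x^0),B)\to0$ as $t\to M$. This is impossible if $n\le3$.*

(iii) *The trajectory is unbounded.*

The first of three lemmas justifies the word generic.

**LEMMA 4.2.** *Let $g_0$ be analytic and $d\ge5$. Then $g_0+f$ is generic for almost every polynomial map $f$ of degree at most $d$.*

PROOF. By Hermite interpolation, the choice of $f$ prescribes freely the 4-jet of $g_0+f$ at one point, or its 2-jets at two distinct points. By the parametric transversality theorem [5], for almost every $f$ these jet maps are transversal to any given countable family of submanifolds. A condition of codimension $k$ then holds on a set of points of dimension at most $n-k$, or on a set of pairs of dimension at most $2n-k$. It remains to count conditions.

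Corank $r$ has codimension $r^2$. Together with $J^tg=0$ it has codimension $r^2+n-r$, which exceeds $n$ for $r\ge2$.

On the hypersurface of jets of corank one, $K$ and $\nu$ depend only on $(x,J)$. The scalar $\mu$ and the $n-1$ free components of $X$ are linear coordinates for the value $g$, and $H$ is an arbitrary symmetric form. Each of the conditions

$$d\sigma=0;\qquad X=0,\ \kappa\mu=0;\qquad X=0,\ \mu\ne0,\ \det(J^tJ+\mu H)=0$$

therefore has total codimension at least $n+1$. A point of corank one is in $E$ exactly when $X=0$, and the Hessian of $L$ there is $J^tJ+\mu H$. Points of $E\setminus S$ are nonsingular roots. This proves (G2) and the first part of (G1).

If $X\ne0$, then $\mu$, $\kappa=H(K,K)$, $\beta=H(K,X)$ and $H(X,X)$ are independent coordinates. So are $\kappa'$ and $\kappa''$, which equal $\nu^tg'''(K,K,K)$ and $\nu^tg^{(4)}(K,K,K,K)$ up to functions of lower jets. Hence $S'$ has codimension two, and (11) has codimension four. The corank one part of $S''$ is covered by the conditions

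$$\mu=\kappa=0;\quad\mu=\beta=0;\quad\kappa=\beta=0;\quad\kappa=\kappa'=0;\quad\mu=0,\ \kappa\ne0,\ H(X,X)=\beta^2/\kappa .$$

Each has total codimension three. This proves (G1).

For (G3), the jet at $p$ satisfies two conditions and determines $P(p)$. That $g(q)$ lies on the ray through $g(p)\ne0$ imposes $n-1$ more. At least two further conditions fall on the derivatives at $q$. Either the corank is at least two, or it is one and one of

$$\kappa(q)=0,\qquad\nu(q)\perp g(q),\qquad\nu(q)\in P(p)$$

holds. Here we use that $J\mapsto\pm\nu$ is a submersion on the matrices of corank one. The total codimension is at least $n+3$, so the pairs form a set of dimension at most $n-3$. ∎

The next lemma excludes an accumulation of switches outside $B$. It does not require genericity.

**LEMMA 4.3.** *If $M<\infty$ and a broken trajectory tends to a point $p\notin B$ as $t\to M$, then it has finitely many arcs.*

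PROOF. Otherwise exit times accumulate at $M$, and $p$ is a point of corank one with $\kappa\mu=0$. Put $\tau=M-t$.

*Case 1: $\kappa(p)\ne0$.* Let $\{h_0=0\}$ be the local image of $S$, with $h_0$ analytic and $\nabla h_0\ne0$. Define $h_{k+1}(y)=-\langle\nabla h_k(y),y\rangle$. On $S$ we have $|h_1(g)|=|\mu|\,\|\nabla h_0\|$. The curve $y=g(x(t))$ has velocity $-y$ on Newton arcs and $-y+\mu\nu$ on sliding arcs. Hence, along it,

$$dh_k/dt=h_{k+1}+O(|h_1|). \tag{18}$$

The ring of analytic germs at $g(p)$ is Noetherian, so for some $r$ the germ $h_{r+1}$ lies in the ideal $(h_1,\dots,h_r)$. If $h_1,\dots,h_r$ all vanish at $g(p)$, then (18) and Gronwall's inequality, applied backward from $M$, give $h_1\equiv0$ along the curve near $M$. This is impossible, because $h_1\ne0$ on sliding arcs.

Let therefore $k\ge1$ be the first index with $h_k(g(p))\ne0$. Since $\mu(p)=0$, we have $k\ge2$. Let $m(\tau)$ be the maximum of $|h_1|$ over the times $[M-\tau,M]$. Integrating (18) successively from $M$ gives

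$$h_1=c\,\tau^{k-1}(1+o(1))+O(\tau\,m(\tau)),\qquad c\ne0 .$$

It follows first that $m(\tau)=O(\tau^{k-1})$, and then that $h_1\ne0$ for small $\tau>0$. But $h_1=0$ at every exit point near $p$, a contradiction.

*Case 2: $\kappa(p)=0$, $\beta(p)\ne0$.* Since $p\notin B$, we have $\sigma(0,z)=cz^r(1+o(1))$ with $c\ne0$ and $r\in\{2,3\}$. By (13), $u=O(\tau)$. By (14), $|z|^r$ is comparable to $\tau$ at the times when the trajectory is on $S$. At these times, using $\partial_K\mu=\beta$, we find

$$\kappa=rcz^{r-1}(1+o(1)),\qquad\mu=\mu(p)+\beta(p)z+o(z).$$

Both are nonzero for small $\tau>0$, so no exit occurs.

*Case 3: $\kappa(p)=\beta(p)=0$.* Since $p\notin B$, we can choose the signs so that $\mu>0$ and $\kappa'>0$ near $p$. An exit near $p$ is then a cusp exit with $\beta>0$. The Newton arc following it starts with $\kappa=0$ and lies in $\sigma>0$. As $\sigma$ is small, on this arc

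$$d\kappa/dt=\partial_X\kappa-\mu\kappa'/\sigma<0 .$$

The arc therefore ends with $\kappa\mu<0$ and cannot be followed by a sliding arc. ∎

**LEMMA 4.4.** *Let $g$ be generic. For almost every $x^0$, no Newton arc of the broken trajectory reaches $S'$ at its terminal end in finite time, and no sliding arc tends to a point of $S''\setminus B$ or to a point of $E\cap A$ which is not a local minimizer of $L$.*

PROOF. Call $Q\subset A$ *thin* if it is a union of orbits of $Y$ and has measure zero in $A$. Let $\phi_s$ be the local flow of $Y$ in $A$. If $N\subset A$ is null, the orbits that have a subarc in $N$ form a thin set, since they are covered by the sets $\phi_s(N)$ with $s$ rational.

(a) *The orbits tending to one of the points named in the lemma form a thin set $Q_0$.*

An orbit tending to $p\in S''\setminus B$ with $Z(p)\ne0$ ends along the local $Z$-orbit of $p$. By (G1), these local orbits fill a set of dimension at most $n-2$.

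If $p\in S''\setminus B$ and $Z(p)=0$, then $\kappa=\beta=0$ at $p$, because $X(p)\ne0$ by (G2). Since $p\notin B$, we may take $\mu>0$. Then $Z$ is a positive multiple of $Y$ on $A$ near $p$, and by Lemma 2.1 its linearization has an eigenvalue with positive real part.

The same holds at a point $p\in E\cap A$ which is not a local minimizer. Indeed, by (6) the Hessian $J^tJ+\mu H$ makes $K$ orthogonal to $T_pS$ and has the value $\kappa\mu>0$ on $K$. Being nondegenerate, it has a negative direction in $T_pS$.

Now use the centre-stable manifold theorem [11]: a zero of a vector field with an eigenvalue of positive real part has a neighbourhood such that all forward orbits remaining in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover the zeros in question. This proves (a).

(b) *If $N\subset C$ is null in $C$, the orbits ending in $N$ form a thin set.* This follows from the transversality of $Z$ to $C$.

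(c) *If $Q$ is thin, the points of $C\setminus C_0$ from which a Newton arc leads to $Q$ form a null set in $C$.*

The map $\omega=g/\|g\|$ is constant on Newton arcs. On $A$ it is a local diffeomorphism into the unit sphere, since $J$ maps $T_qS$ isomorphically onto $\operatorname{Im}J$ and $g\notin\operatorname{Im}J$. Cover $A$ by countably many open sets $A_i$ on which $\omega$ is injective. The end point of a Newton arc from $p\in C$ to $A$ is then one of the points $\ell_i(p)=(\omega|_{A_i})^{-1}(\omega(p))$.

Let $p\notin C_0$ and $q=\ell_i(p)$. By (17), $d\omega$ maps $T_pC$ isomorphically onto $P(p)/Rg$. On the other hand, $JY(q)=-g(q)+\mu\nu(q)\notin P(p)$. Hence $(p',s)\mapsto\phi_s(\ell_i(p'))$ is a local diffeomorphism from $C\times R$ to $A$ at $(p,0)$. It carries $\ell_i^{-1}(Q)\times(-\varepsilon,\varepsilon)$ locally into $Q$, so (c) follows from Fubini's theorem.

Put $N_0=C_0$, which is null in $C$ by (G3). Obtain $Q_{k+1}$ from $N_k$ by (b), and $N_{k+1}$ from $Q_k$ by (c). Reading backward a trajectory which violates the lemma, we see that its first Newton arc ends in $S'\cup\bigcup_kQ_k$, at a point where $g\ne0$. The image of these points under $\omega$ is null in the sphere. Since $\omega$ is a submersion outside the null set $S\cup g^{-1}(0)$, the corresponding initial points form a null set. ∎

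PROOF OF THEOREM 4.1. Let $x^0\notin S$ be as in Lemma 4.4, and suppose that the trajectory is bounded.

Let $M<\infty$. The limit set is connected, and by (12) it lies in one fibre of $g$. If it is contained in $B$, then (ii) holds. Otherwise Lemma 3.2 shows that it is a single point $p\notin B$, and by Lemma 4.3 there is a last arc.

If the last arc is a Newton arc, then $p\notin S'$ by Lemma 4.4, and $p$ is not repelling by (8). So $p\notin S$ or $p\in A$, and the trajectory can be prolonged.

If it is a sliding arc, then $p\in A$ or $p\in S'\setminus S''$. In the latter case $\beta\ne0$, exactly one of $\kappa,\mu$ vanishes at $p$, and its $Z$-derivative is nonzero. Choose $\nu$ so that the other one is positive. Both are then positive on the arc near $p$, and the arc follows $Z$ forward, so this derivative is negative. Thus $p\in C$. In either case the trajectory can be prolonged, contrary to maximality.

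Let $M=\infty$. Choose $t_j\to\infty$ such that $x(t_j)\to x^*$ and $dL/dt\to0$ at $t_j$. If $g(x^*)=0$, then $x^*\notin S$ by (G2), and the trajectory is eventually a Newton arc converging to $x^*$.

If $g(x^*)\ne0$, then $x(t_j)\in A$ for large $j$, because $dL/dt=-2L$ on Newton arcs. By (12), $x^*\in E$, and by (G2), $x^*\in A$. By the splitting of the Hessian found in Lemma 4.4, $x^*$ is a nondegenerate critical point of $L|_S$. Hence $|L-L(x^*)|^{1/2}\le c\|JY\|$ nearby in $A$.

We now apply Łojasiewicz's length argument. We have $L\ge L(x^*)$ on the trajectory and $dL/dt=-\|JY\|^2$ on sliding arcs. So the length travelled near $x^*$ after $t_j$, in the metric $\|Jv\|^2$, is at most $2c\,(L(x(t_j))-L(x^*))^{1/2}$. For large $j$ the trajectory therefore stays near $x^*$ on a single sliding arc and converges to $x^*$. By Lemma 4.4, $x^*$ is a local minimizer.

Finally, $B$ is empty for $n\le3$ by (G1). ∎

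**COROLLARY 4.5.** *Let $g$ be generic and proper. If $n\le3$, or if all singular points of $g$ are folds, then* (i) *holds for almost every $x^0$. In particular, for $n=2,3$ and $d\ge5$, this is so for almost every polynomial system of degree $d$.*

PROOF. The trajectories are bounded by (12), and $B$ is empty. For the last assertion apply Lemma 4.2 with $g_0=0$. Almost every polynomial system is proper, because its leading forms have no common nontrivial zero. ∎

## 5. Dependence on the damping matrix

The Newton field does not involve $D$, and one might expect the same of the limit. The next theorem locates the one place where $D$ enters a broken trajectory.

**THEOREM 5.1.** *The set $A$, the sliding field $Y$, the cusp exits with their outgoing arcs, and condition* (9) *are independent of $D$. A point satisfying* (9) *is an exit point if and only if $K^tDY\ne0$. The trajectory then leaves on the side of $S$ to which*

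$$-(K^tDY)\,K \tag{19}$$

*points. Each of the two sides is selected by some constant matrix $D$.*

PROOF. On $S$, a change of $D$ leaves $\nu$, $\mu$ and $H$ unchanged, multiplies $K$ by some $a\ne0$, and adds a multiple of $K$ to $X$. Hence $\kappa=H(K,K)$ and $Z=H(K,K)X-H(K,X)K$ are both multiplied by $a^2$. Together with Lemma 2.2, this proves the first assertion.

By (5), $K^tDY=-\beta/\kappa$. The derivative of $\sigma$ along (19) is therefore $\beta$, which proves the next two assertions.

At a point satisfying (9), $Y$ is a nonzero tangent vector of $S$ and $K$ is transversal to $S$. Two independent vectors can be given an inner product of either sign. ∎

To see that this choice can decide which root is found, consider

$$g(x)=\begin{pmatrix}a\\ b^2-a^2-1\end{pmatrix},\qquad a=x_1+2x_2,\quad b=x_1-x_2 . \tag{20}$$

Its roots are $\pm(2/3,-1/3)$, that is, $a=0$, $b=\pm1$. Both are nonsingular. The first row of $J$ is $(1,2)$, so Marquardt's matrix is admissible everywhere.

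**COROLLARY 5.2.** *Let $U$ be a compact subset of $\{a>1+|b|,\ b\ne0\}$. For all sufficiently small $\delta$, every solution of* (1) *for the system* (20) *starting in $U$ converges to $(2/3,-1/3)$ if $D=I$, and to $(-2/3,1/3)$ if $D=\operatorname{diag}(J^tJ)$.*

PROOF. Here $S=\{b=0\}$. With $\nu$ a positive multiple of $(2a,1)$, we have $\kappa>0$ on $S$, and $\mu$ has the sign of $a^2-1$.

By (2), the first Newton arc satisfies $a=a^0e^{-t}$ and $b^2=a^2-ca+1$ for a constant $c$. The hypothesis gives $c>2$ and $a^0>1$. The arc therefore reaches $S$ at the larger zero of $a^2-ca+1$. This zero exceeds $1$, so the point lies in $A$.

The trajectory then slides according to

$$da/dt=-a(2a^2+3)/(1+4a^2).$$

In finite time it reaches $a=1$, where (9) holds. The two Newton arcs issuing from this point are the segments $b=\pm(1-a)$, which lead to the two roots.

At this point $Y=-(1,1)/3$, and $K$ may be taken to be a positive multiple of $(2,-1)$, pointing into $b>0$. For $D=I$ we have $K^tDY<0$. For Marquardt's matrix, which equals $\operatorname{diag}(5,20)$ there, we have $K^tDY>0$. Theorem 5.1, Corollary 3.3 and the compactness of $U$ complete the proof. ∎

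In this example $-J^+g$ is parallel to $(1,2)$ on the sliding arc, while the limiting velocity is parallel to $(1,1)$. Thus, even for $D=I$, the limit of the trajectories is not a trajectory of the pointwise limit of the vector fields.

We close with the example of [14], $g=(x_1^2-x_2,\ x_2^2-x_1)^t$. This map is proper with finite fibres, and $E=\{(0,0),(1,1),(1/2,1/2)\}$. Put now $a=x_1+x_2$ and $b=x_1-x_2$. Then

$$g_1+g_2=(a^2+b^2)/2-a,\qquad g_1-g_2=b(a+1),\qquad S=\{a^2-b^2=1\}.$$

At the point $(s/2,1/(2s))$ of $S$, the product $\kappa\mu$ has the sign of $-(1+s^3)^2/s$. So the branch $S^-$ on which $a<0$ is attracting except at $p=(-1/2,-1/2)$, where $\kappa=\mu=0$. Because of this point the system is not generic, but Theorem 3.4 still determines the limit.

A Newton arc starting in $\{a<-1,\ b\ne0\}$ stays there by (2), and ends on $S^-\setminus\{p\}$. On $S^-$,

$$4L=(a^2-a-1/2)^2+(a^2-1)(a+1)^2$$

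increases with $|a|$, and there is no point of $E$. The trajectory therefore slides to $p$ in finite time.

By Theorem 3.4, any limit of solutions of (1) satisfies $L<L(p)$ after that time, and so leaves $S^-$. It continues as a Newton arc with $g_1=g_2<3/4$. Since $g_1+g_2\ge3/2$ on the line $a=-1$, this forces $b=0$.

Hence the limit exists and is the same for every $D$. From almost every point of the half-plane $x_1+x_2+1<0$, in which the Newton-Raphson method fails, it follows the Newton arc to the hyperbola, slides along the hyperbola to $(-1/2,-1/2)$, and runs along the diagonal to the root $(0,0)$.

## References

[1] Borisevich, A. (2026). Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization, arXiv:2607.10436.

[2] Branin, F. H., Jr. (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.*, **16**, 504-522.

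[3] Erneux, T. and Mandel, P. (1986). Imperfect bifurcation with a slowly-varying control parameter, *SIAM J. Appl. Math.*, **46**, 1-15.

[4] Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht.

[5] Golubitsky, M. and Guillemin, V. (1973). *Stable Mappings and Their Singularities*, Springer, New York.

[6] Kratzer, M. (2013). Stepsize control for Newton's method in the presence of singularities, arXiv:1307.8411.

[7] Levenberg, K. (1944). A method for the solution of certain non-linear problems in least squares, *Quart. Appl. Math.*, **2**, 164-168.

[8] Marquardt, D. W. (1963). An algorithm for least-squares estimation of nonlinear parameters, *J. Soc. Indust. Appl. Math.*, **11**, 431-441.

[9] Rabier, P. J. (1989). Implicit differential equations near a singular point, *J. Math. Anal. Appl.*, **144**, 425-449.

[10] Riaza, R. and Zufiria, P. J. (1999). Weak singularities and the continuous Newton method, *J. Math. Anal. Appl.*, **236**, 438-462.

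[11] Shub, M. (1987). *Global Stability of Dynamical Systems*, Springer, New York.

[12] Smale, S. (1976). A convergent process of price adjustment and global Newton methods, *J. Math. Econom.*, **3**, 107-120.

[13] Szmolyan, P. and Wechselberger, M. (2001). Canards in $R^3$, *J. Differential Equations*, **177**, 419-453.

[14] Tanabe, K. (1985). Global analysis of continuous analogues of the Levenberg-Marquardt and Newton-Raphson methods for solving nonlinear equations, *Ann. Inst. Statist. Math.*, **37**, Part B, 189-203.

[15] Transtrum, M. K. and Sethna, J. P. (2012). Improvements to the Levenberg-Marquardt algorithm for nonlinear least-squares minimization, arXiv:1201.5885.

[16] Wampler, C. W. (1986). Manipulator inverse kinematic solutions based on vector formulations and damped least-squares methods, *IEEE Trans. Systems Man Cybernet.*, **16**, 93-101.
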